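\documentclass[a4paper,12pt]{article}
\usepackage[totalwidth=500pt,totalheight=680pt]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\Res}{\mathrm{Res}}
\newcommand{\pRes}{\mathrm{p\mbox{-}Res}}
\newcommand{\RLNP}{\mathrm{RLNP}}
\newcommand{\PHP}{\mathrm{PHP}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\asg}[2]{\langle #1,#2\rangle}

\title{Separating all levels of parameterized Res$(j)$,\\ with tight exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every fixed $j$, we separate parameterized Res$(j)$ from parameterized Res$(j+1)$ by the $j$-fold relativised Least number principle, as conjectured by Dantchev and Martin. For each fixed parameter $k$, we determine the refutation size in the weaker system up to a polylogarithmic factor. A second family, on $N$ variables, has polynomial-size Res$(j+1)$ refutations, yet for each fixed $k$ needs size $N^{k+1}/\mathrm{polylog}\,N$ in parameterized Res$(j)$. The exponent $k+1$ is the largest possible.
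\end{abstract}

\section{Introduction}

\emph{Parameterized proof complexity}, which began with \cite{DMS}, asks how hard it is to certify that a CNF has no satisfying assignment of weight at most $k$. Exhaustive search does this in size $O(N^{k+1})$ when there are $N$ variables, and one wants to know when $k$ can be removed from the exponent. Beyersdorff, Galesi, Lauria and Razborov \cite{BGLR} showed that for the Pigeonhole principle it cannot, even in parameterized (``p-'') bounded-depth Frege. They also made the case for studying \emph{strong} parameterized contradictions, those whose CNF is unsatisfiable outright. All the examples below are strong.

Between Resolution and bounded-depth Frege lie Kraj\'{\i}\v{c}ek's systems $\Res(j)$ \cite{Kra}. Segerlind, Buss and Impagliazzo \cite{SBI} proved that they form a strict hierarchy. This does not settle the parameterized question, since a bound on the weight can make a hard formula easy. Dantchev and Martin \cite{DM12} separated the first two parameterized levels by the \emph{Relativised least number principle} $\RLNP_n$, which has polynomial-size $\Res(2)$ refutations. Their lower bound for $\pRes(1)$ is stated as $n^{\sqrt{k/4}}$ in \cite{DM12}, and as $n^{\sqrt{(k-3)/16}}$ in the journal version \cite{DM14}. They conjectured in \cite{DM12} that further relativisation would separate $\pRes(j)$ from $\pRes(j+1)$. The $j$-fold relativisation $\RLNP^j_n$ is known to have $\Res(j+1)$ refutations of size $O(n^3)$, and to need size $2^{\Omega(n^{\varepsilon_j})}$, for some $\varepsilon_j>0$, in classical $\Res(j)$ \cite{DM14}. For $j>1$, however, the only parameterized separations we know of concern the tree-like systems \cite{DM12,DM14}.

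We prove the conjecture and find the exact exponent. Fix $j\geq 1$, and for $k\geq j$ put
\begin{equation}\label{eq:t}
W(s):=j(s+1)+s+\binom{s+1}{2},\qquad t:=\min\{s\in\mathbb{N} : W(s)>k\}.
\end{equation}
Thus $t\geq 1$ and $t=\sqrt{2k}+O(j)$. We show that, for all $n\geq 3$, the least size of a $\pRes(j)$ refutation of $(\RLNP^j_n,k)$ lies between
\[
\left(\frac{n}{C\,t\ln^{2j}n}\right)^{t}\qquad\text{and}\qquad C\,t\,n^{t},
\]
where $C$ depends only on $j$. The upper bound is attained in tree-Resolution. For $j=1$ and fixed $k$, this raises the exponent of \cite{DM12} from $\sqrt{k/4}$ to $\sqrt{2k}-O(1)$, and shows that the square root cannot be avoided with that principle.

We then remove the square root by changing the principle. For each fixed $j$ we give CNFs on $N$ variables, not depending on $k$, which have polynomial-size $\Res(j+1)$ refutations. For each fixed $k$ and all large $N$, their $\pRes(j)$ refutations have size at least $(N/(3\ln^4N))^{k+1}$. So on these formulae $\pRes(j)$ beats exhaustive search by at most a polylogarithmic factor.

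Several ingredients come from earlier work. Parameterized clauses are eliminated by a random restriction in \cite{BGLR}, and following it in \cite{DM12}. Restricting a relativised principle to a very small random subuniverse is the method of \cite{AMO,ALN}. Our switching argument follows the dichotomy of \cite{SBI} between many disjoint terms and a small cover. As in \cite{DM14}, its randomness comes from elements outside the relativising set. Our Adversary uses the critical assignments of \cite{BG}, placed on an expander as in \cite{SBI}. The difficulty specific to our problem is that switching needs many true variables, whereas the parameterized clauses penalise them. The point of our construction is to supply this randomness while keeping every set of elements no heavier than a genuine descending chain.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} contains the bounds for $\RLNP^j_n$, and Section~\ref{sec:opt} the separation with exponent $k+1$. In the concluding remarks we show that the other conjecture of \cite{DM12}, on a variant of the Pigeonhole principle, is false.

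\section{Preliminaries}\label{sec:prelim}

Throughout, $j\geq1$ is fixed, and constants may depend on $j$ but not on $n$ or $k$. A \emph{term} is a conjunction of literals. It is \emph{positive} if none of them is negated. For a term $T$, we write $\neg T$ for the clause formed by the negations of its literals. A \emph{$j$-clause} is a disjunction of terms with at most $j$ literals each. Terms and $j$-clauses are treated as sets.

The lines of $\Res(j)$ are $j$-clauses. Its rules are \emph{$\wedge$-introduction}, \emph{cut} and two kinds of \emph{weakening}:
\[
\frac{P\vee T\qquad Q\vee T'}{P\vee Q\vee (T\wedge T')}\qquad\quad
\frac{P\vee\neg T\qquad Q\vee T}{P\vee Q}\qquad\quad
\frac{P}{P\vee T}\qquad\quad
\frac{P\vee(T\wedge T')}{P\vee T}.
\]
A \emph{refutation} of a CNF derives the empty clause from its clauses, and the \emph{size} of a refutation is its number of lines. $\Res(1)$ is Resolution, and $\Res^*(1)$ is its tree-like version. A refutation is \emph{semantic} if each line is a $j$-clause that is either initial or logically implied by at most two earlier lines. In particular, tautologies are allowed as lines. Our lower bounds hold for semantic refutations.

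The \emph{weight} of an assignment is its number of true variables. A pair $(\mathcal F,k)$ is a \emph{parameterized contradiction} if no assignment of weight at most $k$ satisfies the CNF $\mathcal F$. A $\pRes(j)$ refutation of $(\mathcal F,k)$ may use, besides the clauses of $\mathcal F$, any \emph{parameterized clause} $\neg x_1\vee\dots\vee\neg x_{k+1}$ on $k+1$ distinct variables of $\mathcal F$. Only the clauses used contribute to the size. A family of parameterized contradictions has \emph{fpt-bounded} refutations if size $f(k)|\mathcal F|^{O(1)}$ suffices, for a computable $f$. It \emph{separates} two systems if it has fpt-bounded refutations in one and not in the other.

We describe Resolution refutations by strategies for a Prover, who queries variables and may forget answers until her record falsifies an initial clause \cite{Pud}. If she never forgets, the strategy is a decision tree, and it yields a tree-like refutation of no greater size. For example, she may query all $N$ variables in order, stopping if $k+1$ are true. This tree has at most $\sum_{i\leq k+1}\binom Ni$ leaves. Hence every parameterized contradiction has a $\pRes^*(1)$ refutation of size $O(N^{k+1})$.

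The only external result we need is the existence of cubic expanders \cite{Bol}. There is a constant $\beta>0$ such that, for every sufficiently large even $m$, some simple $3$-regular graph $G$ on $m$ vertices has at least $\beta|X|$ edges leaving each set $X$ of at most $m/2$ vertices. Such a graph is connected. Put $\gamma:=\beta/(4+\beta)$. If $H$ is a set of at most $\gamma m$ vertices, then $G-H$ has a component with more than $m/2$ vertices. Indeed, otherwise counting the edges that leave the components gives $3|H|\geq\beta(m-|H|)$, whence $|H|>\gamma m$. We call this component $K(H)$. Note that $K(H')\subseteq K(H)$ whenever $H\subseteq H'$ and $|H'|\leq\gamma m$.

\section{Separating p-Res$(j)$ and p-Res$(j+1)$}\label{sec:main}

The principle $\RLNP^j_n$, called $j$-$\RLNP_n$ in \cite{DM14}, has variables $R^p_a$, $L_{a,b}$ and $S_{a,b}$, where $p\in[j]$ and $a,b\in[n]$. We call $a$ and $b$ \emph{elements}, and write $\R_a$ for the term $R^1_a\wedge\dots\wedge R^j_a$. The clauses are:
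\[
\begin{array}{lcl}
\text{(A1)}&\neg\R_a\vee\neg L_{a,a} & a\in[n]\\
\text{(A2)}&\neg\R_a\vee\neg\R_b\vee\neg\R_c\vee\neg L_{a,b}\vee\neg L_{b,c}\vee L_{a,c} & a,b,c\in[n]\\
\text{(A3)}&\bigvee_{a\in[n]}S_{a,b} & b\in[n]\\
\text{(A4)}&\neg S_{a,b}\vee\neg\R_b\vee R^p_a & a,b\in[n],\ p\in[j]\\
\text{(A5)}&\neg S_{a,b}\vee\neg\R_b\vee L_{a,b} & a,b\in[n]\\
\text{(A6)}&R^p_n & p\in[j]
\end{array}
\]
The case $j=1$ is $\RLNP_n$. (In \cite{DM12} the last literal of (A5) is misprinted with a negation; we follow \cite{DM14}.) In this section $k\geq j$, and $W$ and $t$ are as in (\ref{eq:t}).

\subsection{Lower bound: avoiding the parameterized clauses}

Put $d:=2j+1$. Let $m$ be even, larger than a suitable constant, and such that $dm\leq n$. Fix an expander $G$ as above on a set $V$ of $m$ vertices, and a vertex $v_0\in V$. We build truth assignments in three layers. The first two will be random, and the third will be controlled by an Adversary.

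A \emph{frame} consists of a function $f:[n]\to[n]$ and of disjoint \emph{blocks} $B_v\subseteq[n]$, for $v\in V$. Here $B_{v_0}=\{n\}$, and every other block has $d$ elements. Let $A$ be the union of the blocks. For $a\in A$, let $v(a)$ be the vertex whose block contains $a$. Let $\Gamma_v$ be the union of the blocks of the neighbours of $v$, so that $j<|\Gamma_v|\leq 3d$.

A \emph{decoration} $\rho$ of a frame consists of the following choices.
\begin{itemize}
\item For each $v\in V$, an element $r_v\in B_v$. These elements are \emph{real}, and the other elements of $A$ are \emph{decoys}.
\item For each $a\in A$, a vector $\eta_a\in\{\top,\bot\}^j$ other than $(\top,\dots,\top)$.
\item For each $a\in A$, an element $\sigma_a\in\Gamma_{v(a)}$.
\item For each two-element set $\{a,b\}\subseteq A$, an orientation, either $a\to b$ or $b\to a$.
\end{itemize}
In a \emph{random} decoration all these choices are uniform and independent.

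A \emph{configuration} $\alpha$ consists of a linear order $\prec$ on $V$, whose least vertex is the \emph{sink}, together with a neighbour $g(v)\prec v$ for each vertex $v$ other than the sink. Configurations exist because $G$ is connected.

Given a frame, $\rho$ and $\alpha$, define a total assignment $\asg\rho\alpha$ as follows.
\begin{itemize}
\item The vector $(R^1_a,\dots,R^j_a)$ is all true if $a$ is real, is $\eta_a$ if $a$ is a decoy, and is all false if $a\notin A$.
\item $L_{a,b}$ is false unless $a$ and $b$ are distinct elements of $A$. In that case, if both are real, it is true iff $v(a)\prec v(b)$. If either is a decoy, it is true iff $a\to b$.
\item $S_{a,b}$ is true iff $a$ is the \emph{witness} of $b$. The witness of $b$ is $f(b)$ if $b\notin A$, and $\sigma_b$ if $b$ is a decoy. The witness of $r_v$ is $r_{g(v)}$, unless $v$ is the sink, in which case $r_v$ has no witness.
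\end{itemize}
As $\rho$ and $\alpha$ vary we obtain the \emph{assignments of the frame}. In each of them $\R_a$ holds exactly when $a$ is real. It follows that
\begin{equation}\label{eq:crit}
\asg\rho\alpha\text{ falsifies just one clause of }\RLNP^j_n\text{, namely (A3) for }b=r_z,\ z\text{ the sink of }\alpha.
\end{equation}

\begin{lemma}\label{lem:frame}
Fix a parameterized clause and choose a frame uniformly at random. The probability that some assignment of the frame falsifies the clause is at most $(dm/n)^t$.
\end{lemma}

\begin{proof}
The set $A\setminus\{n\}$ is a uniform subset of $[n-1]$ of size $d(m-1)$, independent of $f$. With $\pi:=d(m-1)/(n-1)$, we therefore have $\Pr[I\subseteq A]\leq\pi^{|I|}$ for each $I\subseteq[n-1]$. Also $\pi+1/n\leq(d(m-1)+2)/n\leq dm/n$.

Let $Y$ be the set of $k+1$ variables in the clause. Let $X$ be the set of those $b\in[n-1]$ for which $Y$ contains a variable of the form $R^p_b$, $L_{a,b}$, $L_{b,a}$ or $S_{a,b}$. Put $s:=|X|$.

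Suppose first that $s\geq t$. Fix a $t$-element set $X_0\subseteq X$, and for each $b\in X_0$ a variable $y_b\in Y$ that puts $b$ in $X$. If $y_b$ is true in an assignment of the frame, then either $b\in A$ or $y_b$ is the variable $S_{f(b),b}$. The probability that this holds for all $b\in X_0$ is at most
\[
\sum_{I\subseteq X_0}\pi^{|I|}n^{-(t-|I|)}=(\pi+1/n)^t.
\]

Now suppose that $s\leq t-1$, and that some assignment of some frame makes all of $Y$ true. Put $X':=X\cup\{n\}$. There are at most $j(s+1)$ $R$-variables in $Y$. There are at most $\binom{s+1}2$ $L$-variables, since $L$ is irreflexive and antisymmetric in the assignment. There are at most $s+1$ $S$-variables, since witnesses are unique. Hence
\[
k+1=|Y|\leq W(s)+1\leq W(t-1)+1\leq k+1,
\]
and all these estimates are equalities. So $s=t-1$, every $b\in X'$ is real, and for every $b\in X'$ the set $Y$ contains $S_{a,b}$ with $a$ the witness of $b$. These witnesses are real too. If $b\in X'$ is chosen with $v(b)$ least under $\prec$, then its witness lies outside $X'$. Thus $Y$ mentions at least $t$ elements of $[n-1]$, and they all belong to $A$. The set of mentioned elements depends only on $Y$, so this has probability at most $\pi^t$.
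\end{proof}

\subsection{Lower bound: simplifying the lines}

Fix a frame. We give each variable a \emph{support}, which is a set of at most two vertices. For $a\in A$, the support of $R^p_a$ is $\{v(a)\}$. For distinct $a,b\in A$, that of $L_{a,b}$ is $\{v(a),v(b)\}$. For $b\in A$ and $a\in\Gamma_{v(b)}$, that of $S_{a,b}$ is $\{v(b)\}$. All other variables have empty support, and their values are determined by the frame.

A term is \emph{possible} if some assignment of the frame satisfies it. Relative to a set $H\subseteq V$, a literal is \emph{inner} if its support is contained in $H$, and \emph{outer} otherwise. For a term $T$, let $O_H(T)$ be the set of vertices outside $H$ that occur in the supports of its literals. Each choice in a decoration \emph{concerns} one or two vertices: $r_v$ concerns $v$, both $\eta_a$ and $\sigma_a$ concern $v(a)$, and the orientation of $\{a,b\}$ concerns $v(a)$ and $v(b)$. Let $\rho_H$ consist of the choices that concern only vertices of $H$.

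The next lemma is where the length of the terms is compared with the number of relativising predicates. Put $\delta:=d^{-2j}(3d\,2^j)^{-j}$.

\begin{lemma}\label{lem:term}
Let $v_0\in H\subseteq V$, and let $T$ be a possible term with at most $j$ literals. There is an event $E_{H,T}$, of probability at least $\delta$ for a random decoration $\rho$, with the following properties.
\begin{enumerate}
\item If it occurs, every outer literal of $T$ is true in $\asg\rho\alpha$, for every $\alpha$.
\item It depends only on choices that concern some vertex of $O_H(T)$ and no vertex outside $H\cup O_H(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the outer literals include all of $R^1_a,\dots,R^j_a$ for some $a$, then $T=\R_a$. In this case we take the event $r_{v(a)}=a$.

Otherwise, for each $v\in O_H(T)$, prescribe as $r_v$ an element of $B_v$ that $T$ does not mention. There is one, since $T$ mentions at most $2j<d$ elements. The value of each outer literal is now governed by a vector $\eta_a$, an element $\sigma_b$ or an orientation, regardless of $\alpha$. We prescribe these so as to satisfy the literals.
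\begin{itemize}
\item The literals on $R^1_a,\dots,R^j_a$ are consistent, and do not require all $j$ variables to be true. So some permitted $\eta_a$ satisfies them.
\item For a given $b$, at most one literal on the variables $S_{a,b}$ is positive, as $T$ is possible. If there is a positive outer one, it dictates $\sigma_b$. If not, the literals exclude at most $j<|\Gamma_{v(b)}|$ values of $\sigma_b$.
\item For distinct $a,b\in A$, exactly one of $L_{a,b}$ and $L_{b,a}$ is true in each assignment of the frame. As $T$ is possible, some orientation satisfies its literals on this pair.
\end{itemize}
We have prescribed at most $2j$ choices with $d$ values each, and at most $j$ further choices with at most $3d\,2^j$ values each.
\end{proof}

A \emph{view} is a triple $\omega=(H,<,e)$, where $<$ linearly orders $H\subseteq V$, and $e(v)\in\Gamma_v\cup\{*\}$ for each $v\in H$. Given $\rho$, the \emph{view of $H$ in $\alpha$} consists of the restriction of $\prec$ to $H$ and the witnesses $e(v)$ of the elements $r_v$, for $v\in H$, with $*$ meaning no witness. Any view $\omega=(H,<,e)$, together with $\rho_H$, gives a value to every inner literal. To obtain it, apply the rules defining $\asg\rho\alpha$, using $<$ for the order and $e$ for the witnesses of real elements. When $\omega$ is the view of $H$ in $\alpha$, these values agree with $\asg\rho\alpha$.

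For a fixed $\rho$, a \emph{probing strategy} examines an unknown configuration. It holds a set of probed vertices, initially empty, and is told the view of that set. On the basis of this view it either probes more vertices or announces a truth value. A $j$-clause $F$ is \emph{$h$-shallow} under $\rho$ if some strategy, for every $\alpha$, probes at most $h$ vertices and announces the value of $F$ in $\asg\rho\alpha$. Put $\kappa:=9j/\delta$.

\begin{lemma}\label{lem:switch}
Let $\tau\geq\ln m$ and $h:=\kappa^{2j}\tau\ln^{2j-1}m$. For every $j$-clause $F$, the probability that $F$ is not $h$-shallow under a random decoration is less than $e^{-\tau}$.
\end{lemma}

\begin{proof}
We may delete the terms of $F$ that are not possible. Consider any view $\omega=(H,<,e)$ with $v_0\in H$. Call a term of $F$ \emph{live} if $\omega$ and $\rho_H$ make all its inner literals true. Choose greedily, in a fixed order, a maximal family $\mathcal M(\omega)$ of live terms whose sets $O_H(T)$ are non-empty and pairwise disjoint. This family depends only on $\omega$ and $\rho_H$. Put
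\[
\theta(i):=(\tau+3i\ln m)/\delta .
\]
Say that $\omega$ is \emph{misleading} if $|\mathcal M(\omega)|\geq\theta(|H|)$ and none of the events $E_{H,T}$, for $T\in\mathcal M(\omega)$, occurs.

Fix $\omega$ and condition on $\rho_H$. By Lemma~\ref{lem:term}, these events depend on pairwise disjoint sets of choices, all outside $\rho_H$. So $\omega$ is misleading with probability at most $e^{-\delta\theta(|H|)}=e^{-\tau}m^{-3|H|}$. There are at most $(m(3d+1))^i\leq m^{2i}$ views with $|H|=i$. Hence the probability that some view is misleading is at most $e^{-\tau}\sum_{i\geq1}m^{-i}<e^{-\tau}$.

Suppose that no view is misleading. Our strategy probes $v_0$ and then plays $2j$ rounds. Let $\omega$ be the view of the probed set $H$ at the start of a round. If $|\mathcal M(\omega)|\geq\theta(|H|)$, the strategy stops and announces $\top$. This is correct, because some live term also has all its outer literals true. Otherwise it probes all of $O_H(T)$ for all $T\in\mathcal M(\omega)$.

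A term $T$ that is live after a round was live before it. By maximality of $\mathcal M(\omega)$, its set $O_H(T)$ was either empty or has lost a vertex. These sets initially have at most $2j$ vertices. So after $2j$ rounds no live term has an outer literal, and $F$ is true iff there is a live term. The strategy announces accordingly.

Finally, put $u_i:=\kappa^i\tau\ln^{i-1}m$. We claim that at most $u_i$ vertices have been probed after $i$ rounds. This holds for $i=0$, as $u_0\geq1$. Since $\tau\leq u_i\ln m$, the induction step follows from
\[
u_i+2j\,\theta(u_i)\leq u_i+(8j/\delta)\,u_i\ln m\leq u_{i+1}.
\]
As $u_{2j}=h$, we are done.
\end{proof}

\subsection{Lower bound: a strategy for Adversary over $\RLNP^j_n$}

Adversary will keep the sink in the large component of the unprobed vertices, like the robber in the search game of Seymour and Thomas \cite{ST}. He moves it as follows.

\begin{lemma}\label{lem:move}
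Fix a frame and a decoration. Let $\alpha$ have sink $z\notin H$, and let $z'$ lie in the same component of $G-H$ as $z$. Then some configuration with sink $z'$ has the same view of $H$ as $\alpha$.
\end{lemma}

\begin{proof}
By induction along a path in $G-H$, we may assume that $z'$ is adjacent to $z$. Move $z'$ to the bottom of the order, delete $g(z')$, and set $g(z):=z'$. Then $g(v)\prec v$ for every $v\neq z'$. Neither the order on $H$ nor the restriction of $g$ to $H$ has changed.
\end{proof}

\begin{proposition}\label{prop:trade}
There are constants $c>0$ and $m_0$ such that the following holds for all even $m\geq m_0$ with $dm\leq n$. Every semantic $\pRes(j)$ refutation of $(\RLNP^j_n,k)$ either uses at least $(n/(dm))^t$ parameterized clauses or has size greater than $\exp(cm/\ln^{2j-1}m)$.
\end{proposition}

\begin{proof}
Put $c:=\gamma/(3\kappa^{2j})$ and $\tau:=cm/\ln^{2j-1}m$. For $m_0$ large enough we have $\tau\geq\ln m$, so Lemma~\ref{lem:switch} applies with $h=\gamma m/3$.

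Suppose that a refutation satisfies neither conclusion. By Lemma~\ref{lem:frame} and the union bound, there is a frame all of whose assignments satisfy all the parameterized clauses used. By Lemma~\ref{lem:switch} and the union bound, this frame has a decoration $\rho$ under which every line is $h$-shallow. Fix both, and identify each configuration $\alpha$ with $\asg\rho\alpha$.

Adversary walks backwards through the refutation. At a line $F$ he holds a set $H$ of at most $h$ vertices and a configuration $\alpha$ with sink in $K(H)$. His invariant is that \emph{every configuration with the same view of $H$ as $\alpha$ falsifies $F$}. He starts at the empty clause, with $H=\emptyset$ and any $\alpha$.

Suppose that $F$ is not initial. Adversary sets $H^*:=H$ and runs the probing strategies of the premises of $F$, one after the other. When a strategy asks to probe a set $Z$, he uses Lemma~\ref{lem:move} to move the sink into $K(H^*\cup Z)\subseteq K(H^*)$, preserving the view of $H^*$. He then adds $Z$ to $H^*$, and answers according to the current configuration. There are at most two premises, so $|H^*|\leq3h=\gamma m$ throughout, and these components exist.

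Let $\alpha'$ be the final configuration. It agrees with all the answers given, and has the same view of $H$ as $\alpha$. So it falsifies $F$, and hence some premise $F'$. Let $H'$ be the set probed by the strategy for $F'$. On any configuration with the same view of $H'$ as $\alpha'$, this strategy runs as it does on $\alpha'$ and announces $\bot$. Moreover, the sink of $\alpha'$ lies in $K(H^*)\subseteq K(H')$. Thus the invariant holds for $F'$, $H'$ and $\alpha'$.

Eventually Adversary reaches an initial clause $F$. By the choice of frame, it is not a parameterized clause. By (\ref{eq:crit}), it is the clause (A3) for $r_z$, where $z$ is the current sink. Use Lemma~\ref{lem:move} to move the sink to another vertex of $K(H)$. The view of $H$ is unchanged, but by (\ref{eq:crit}) the clause $F$ is now true. This contradicts the invariant.
\end{proof}

It remains to choose $m$.

\begin{theorem}\label{thm:main}
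For every $j\geq1$ there is a constant $C$ such that, for all $n\geq3$ and $k\geq j$, every $\pRes(j)$ refutation of $(\RLNP^j_n,k)$ has size at least
\[
\left(\frac{n}{C\,t\ln^{2j}n}\right)^t,
\]
where $t$ is given by (\ref{eq:t}).
\end{theorem}

\begin{proof}
Put $C_0:=\max\{m_0,1/c\}$ and $C:=d(C_0+2)$. Let $m$ be the least even integer with $m\geq C_0t\ln^{2j}n$, so that $dm\leq Ct\ln^{2j}n$. If $dm>n$, the claimed bound is below $1$. Otherwise Proposition~\ref{prop:trade} applies. Since $cm/\ln^{2j-1}m\geq t\ln n$, either of its conclusions gives size at least $(n/(dm))^t$.
\end{proof}

If no parameterized clause is used, we may instead take the largest even $m\leq n/d$. This gives the following classical bound, which we need in Section~\ref{sec:opt}. The case $j=1$ is in \cite{DM14}.

\begin{corollary}\label{cor:classical}
For fixed $j$, every semantic $\Res(j)$ refutation of $\RLNP^j_n$ has size $2^{\Omega(n/\ln^{2j-1}n)}$.
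\end{corollary}

\subsection{Upper bounds: refutations in p-Res$^*(1)$ and Res$(j+1)$}

First we show that the exponent in Theorem~\ref{thm:main} is exact.

\begin{proposition}\label{prop:chain}
For $n\geq 2$, there is a $\pRes^*(1)$ refutation of $(\RLNP^j_n,k)$ of size $O(t\,n^t)$.
\end{proposition}

\begin{proof}
Prover follows a descending chain, skipping any query whose answer she already knows. At stage $s$ she has distinct elements $a_0=n,a_1,\dots,a_s$. She knows that the variables
\[
R^p_{a_i}\quad(p\in[j],\ 0\leq i\leq s),\qquad S_{a_{i+1},a_i}\quad(0\leq i<s),\qquad L_{a_{i'},a_i}\quad(0\leq i<i'\leq s)
\]
are true, and there are $W(s)$ of them. She begins by querying $R^1_n,\dots,R^j_n$, and either falsifies (A6) or reaches stage $0$. At stage $t$ she has falsified a parameterized clause.

At a stage $s<t$ she queries the variables $S_{a,a_s}$ until one is true. If none is, (A3) is falsified. For the $a$ she has found, she queries $R^1_a,\dots,R^j_a$, then $L_{a,a_s}$, and then $L_{a,a_i}$ for each $i<s$. A negative answer falsifies (A4), (A5) or (A2), respectively. If all the answers are positive and $a$ is already in the chain, then (A1) is falsified. Otherwise she sets $a_{s+1}:=a$.

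The decision tree enters stage $s$ at no more than $n^s$ nodes. It therefore has at most $j+(j+t+1)\sum_{s<t}n^{s+1}=O(t\,n^t)$ query nodes.
\end{proof}

The size bound in the next proposition is due to Dantchev and Martin \cite[Proposition~1]{DM14}. We give a version of their refutation because we shall need its shape.

\begin{proposition}\label{prop:upper}
$\RLNP^j_n$ has a $\Res(j+1)$ refutation of size $O(n^3)$. Each line consists of positive terms and at most $3j+2$ negative literals. Each step is a cut on a positive term, an $\wedge$-introduction of two positive terms with no common variable, the shortening of a positive term, or the addition of a negative literal.
\end{proposition}

\begin{proof}
Put $T_{a,b}:=\R_a\wedge L_{a,b}$. For $i=n,n-1,\dots,0$ we derive the lines
\[
D_{i,b}:=\neg\R_b\vee\bigvee_{a\leq i}T_{a,b}\qquad(b\in[n]).
\]
Since $D_{0,n}$ is $\neg\R_n$, cuts with (A6) then complete the refutation.

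From (A4) and (A5), $j$ uses of $\wedge$-introduction give $\neg S_{a,b}\vee\neg\R_b\vee T_{a,b}$. Cutting these lines against (A3) gives $D_{n,b}$.

Suppose that we have all the $D_{i,b}$, with $i\geq1$. A cut of $D_{i,i}$ with (A1) gives $D_{i-1,i}$. For $b\neq i$, start from $D_{i-1,i}$ and treat its terms $T_{a,i}$ in turn. From the current line $P\vee T_{a,i}$, a cut with (A2) gives $P\vee\neg\R_b\vee\neg T_{i,b}\vee L_{a,b}$, and a weakening gives $P\vee\R_a$. An $\wedge$-introduction of these two gives $P\vee\neg\R_b\vee\neg T_{i,b}\vee T_{a,b}$. When every $a<i$ has been treated, we have $D_{i-1,b}\vee\neg T_{i,b}$. (If $i=1$, we get this line from $D_{0,1}$ by adding negative literals.) A cut with $D_{i,b}$ now gives $D_{i-1,b}$. Each $D_{i,b}$ costs $O(n)$ steps.
\end{proof}

As $t$ is unbounded in $k$, Theorem~\ref{thm:main} and Propositions~\ref{prop:chain} and~\ref{prop:upper} yield the conjectured separation.

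\begin{corollary}
For every fixed $j\geq1$, the family $(\RLNP^j_n,k)$ has fpt-bounded refutations in $\pRes(j+1)$ but not in $\pRes(j)$. For fixed $k\geq j$, its least refutation size in $\pRes(j)$ is $n^t$ up to a polylogarithmic factor.
\end{corollary}

\section{Separating with exponent $k+1$}\label{sec:opt}

In Proposition~\ref{prop:chain}, Prover pays a factor of $n$ for each new element, and transitivity then gives her many true variables at no further cost. We can make her pay for each true variable separately by substituting disjunctions for variables. This is a standard device (see, e.g., \cite{BIW}), which we use with disjunctions much longer than the original formula.

Give each variable $x$ of $\RLNP^j_n$ the \emph{copies} $x^{(1)},\dots,x^{(M)}$. A copy of a positive term $T$ is obtained by choosing a copy of each of its variables. Let $T^*$ be the disjunction of all $M^{|T|}$ copies of $T$. Now take a line consisting of positive terms and negative literals. A \emph{lift} of it is obtained by replacing each positive term $T$ with $T^*$, and each literal $\neg x$ with the negation of one copy of $x$. Let $\RLNP^j_n[M]$ be the CNF consisting of all lifts of the clauses (A1)--(A6). It has $N=M(2n^2+jn)$ variables and $O(n^3M^{3j+2})$ clauses.

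\subsection{Lower bound: keeping one copy of each variable}

\begin{proposition}\label{prop:liftlower}
There is a constant $c'>0$ such that, for all sufficiently large $n$ and all $M,k\geq1$, every $\pRes(j)$ refutation of $(\RLNP^j_n[M],k)$ has size at least
\[
\min\left\{M^{k+1},\ \exp(c'n/\ln^{2j-1}n)\right\}.
\]
\end{proposition}

\begin{proof}
Keep one copy of each variable, chosen uniformly and independently, and set all other copies to $\bot$. A parameterized clause is satisfied unless all its variables are kept. They are all kept with probability $0$ if two of them are copies of the same variable, and with probability $M^{-(k+1)}$ otherwise. So if the refutation has fewer than $M^{k+1}$ lines, some choice satisfies all the parameterized clauses it uses.

Apply this restriction to every line, and give each kept copy the name of its original. Each initial clause becomes either true or a clause of $\RLNP^j_n$, and each inference remains sound. The result is a semantic $\Res(j)$ refutation of $\RLNP^j_n$, to which Corollary~\ref{cor:classical} applies.
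\end{proof}

\subsection{Upper bound: a Res$(j+1)$ refutation of $\RLNP^j_n[M]$}

\begin{proposition}\label{prop:liftupper}
$\RLNP^j_n[M]$ has a $\Res(j+1)$ refutation of size $O(n^3M^{4j+3})$.
\end{proposition}

\begin{proof}
We derive every lift of every line of the refutation in Proposition~\ref{prop:upper}. Each line has at most $M^{3j+2}$ lifts. So it suffices to derive a given lift of a conclusion from lifts of its premises in $O(M^{j+1})$ steps. In the premises we choose the same copies for the negative literals as in the conclusion, except for the literals being cut.

Adding a negative literal takes one step. Shortening a term $T$ takes one step for each copy of $T$.

For a cut of $P\vee\neg T$ with $Q\vee T$, start from the lift of $Q\vee T$. Cut away each copy $U$ of $T$ in turn, using the lift of $P\vee\neg T$ that contains $\neg U$. This takes $M^{|T|}$ steps. Any negative literal still missing is added by weakening.

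For an $\wedge$-introduction, write the lifted premises as $\tilde P\vee T_1^*$ and $\tilde Q\vee T_2^*$. Suppose that we have a line $E\vee U$, where $U$ is a copy of $T_1$. Starting from $\tilde Q\vee T_2^*$, apply $\wedge$-introduction with $E\vee U$ once for each copy $U'$ of $T_2$. This gives
\[
E\vee\tilde Q\vee\bigvee_{U'}(U\wedge U').
\]
Beginning with the line $\tilde P\vee T_1^*$, do this for each $U$ in turn. We reach $\tilde P\vee\tilde Q\vee(T_1\wedge T_2)^*$ after $M^{|T_1|+|T_2|}\leq M^{j+1}$ steps.
\end{proof}

Now take $n:=\lfloor\ln^2M\rfloor$, and write $\mathcal F^j_M$ for $\RLNP^j_n[M]$. For large $M$ we have $N\leq3M\ln^4M$, and so $M\geq N/(3\ln^4N)$. For fixed $k$ and large $M$, the minimum in Proposition~\ref{prop:liftlower} is $M^{k+1}$. Since also $N\geq n^2M$, the two propositions give the following.

\begin{theorem}\label{thm:opt}
Fix $j\geq1$, and let $N$ be the number of variables of $\mathcal F^j_M$. This CNF has $O(N^{3j+2})$ clauses and a $\Res(j+1)$ refutation of size $O(N^{4j+3})$. For every fixed $k\geq1$ and all sufficiently large $M$, every $\pRes(j)$ refutation of $(\mathcal F^j_M,k)$ has size at least
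\[
\left(\frac{N}{3\ln^4N}\right)^{k+1}.
\]
\end{theorem}

By the exhaustive search of Section~\ref{sec:prelim}, no family can achieve a larger exponent.

\section{Concluding remarks}

Dantchev and Martin \cite{DM12} proposed a second candidate for separating $\pRes(1)$ from $\pRes(2)$. Their principle $\PHP_{k+1,n,k}$ sends $k+1$ pigeons through $n$ intermediate places to $k$ holes:
\[
\begin{array}{cl}
\neg p_{i,u}\vee\neg p_{i',u} & i\neq i'\in[k+1],\ u\in[n]\\
\neg q_{u,h}\vee\neg q_{u',h} & u\neq u'\in[n],\ h\in[k]\\
\bigvee_{u\in[n]}p_{i,u} & i\in[k+1]\\
\neg p_{i,u}\vee\bigvee_{h\in[k]}q_{u,h} & i\in[k+1],\ u\in[n]
\end{array}
\]
(The third family is printed in \cite{DM12} with $i\in[k]$, but $[k+1]$ is needed for unsatisfiability.) They conjectured that it has no fpt-bounded $\pRes(1)$ refutations. A close relative does need Resolution size $n^{\Omega(k)}$ for fixed $k$ \cite{ALN}, but there $q$ is required to be injective only on a relativising set. Here it is injective everywhere, and this lets Prover imitate the usual refutation of the Pigeonhole principle by induction over subsets.

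\begin{proposition}
$\PHP_{k+1,n,k}$ has a Resolution refutation of size $2^{O(k)}n^2$.
\end{proposition}

\begin{proof}
Take $0\leq v\leq n$, $P\subseteq[k+1]$ and $Q\subseteq[k]$ with $|P|+|Q|=k+1$. The record $(v,P,Q)$ says that $p_{i,u}$ is false for all $i\in P$ and $u\leq v$, and that $q_{u,h}$ is false for all $h\in Q$ and $u>v$. Prover starts from the empty record $(0,[k+1],\emptyset)$. Any record with $v=n$ falsifies a clause of the third family, because $P\neq\emptyset$.

From $(v,P,Q)$ with $v<n$, she queries $p_{i,v+1}$ for $i\in P$, stopping at a falsified clause if two are true. If none is true, she passes to $(v+1,P,Q)$. Suppose that just $p_{i,v+1}$ is true. She queries $q_{v+1,h}$ for $h\notin Q$ until one is true; if none is, a clause of the fourth family is falsified. For this $h$ she queries $q_{u,h}$ for all $u>v+1$, and a positive answer falsifies a clause of the second family. If all the answers are negative, she passes to $(v+1,P\setminus\{i\},Q\cup\{h\})$.

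There are at most $2^{2k+1}(n+1)$ records $(v,P,Q)$. Each accounts for $O(k^2(n+k))$ steps of querying and forgetting.
\end{proof}

Our lower bounds for fixed $k$ fall short of the upper bounds by polylogarithmic factors. These arise because the subuniverse on which we argue must have at least logarithmic size. We do not know whether $(\RLNP^j_n,k)$ requires size $\Omega(n^t)$ in $\pRes(j)$, or whether some family with polynomial-size $\Res(j+1)$ refutations requires size $\Omega(N^{k+1})$.

\end{document}
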